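# FEDERATED LEARNING IN A MULTILEVEL STREAMING SUBSPACE: NEAR-OPTIMAL COMMUNICATION FOR EVERY SPECTRUM

Claude

*Autonomous unpublished manuscript*

The convergence theorem of FLSS (Anonymous, Theorem C.3.1) gives an $O(1/T)$ rate. It assumes bounded gradients and a subspace that already contains the expected update. We remove both assumptions with a new method, Multilevel Streaming Subspace (MSS).

Let the objective be $\mu$-strongly convex, with curvature bounded by an unknown matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$. Put $\lambda_i=0$ for $i>D$ and define

$$K_*=\min\{K\in\mathbb N_{\ge1}:\lambda_{K+1}\le\mu K^2\},\qquad Q_*=\sum_{i=1}^D\min\Big\{i,\sqrt{\lambda_i/\mu}\Big\}.$$

MSS halves the error in $\tilde O(K_*)$ rounds while exchanging $\tilde O(Q_*)$ scalars with each client. The objective need not be quadratic. For every spectrum, this communication is optimal among linear protocols up to logarithms. The paper is arranged as follows:

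- Section A: Earlier work and comparison of rates.
- Section B: The setting and the method.
- Section C: Convergence of MSS and the matching lower bound.
- Section D: Hyperparameters.
- Section E: Scope and limitations.

## A RELATED WORK

### A.1 FEDERATED LEARNING

**Federated Learning in a Subspace.** FLSS (Anonymous; Zhang et al., 2026) projects local updates onto principal directions of the global trajectory, which it refreshes periodically. Its guarantee needs a number of rounds proportional to $1/\varepsilon$. MSS keeps the idea of a periodically refreshed subspace, but refreshes at several resolutions.

**Communication-efficient Federated Learning.** The closest results are CORE (Yue et al., 2023), which uses shared Gaussian projections, and AGMAS (Liu et al., 2023), which extracts leading eigenvectors. Table 1 compares the bounds, where $\kappa$ is the condition number. The quantity $Q_*$ never exceeds any other entry, and it can be polynomially smaller than all of them, even for quadratics. Omiya et al. (2026) also study accelerated random-subspace methods under matrix smoothness. Savings from independent compression across many clients (Li et al., 2020) are a separate effect, which we do not use.

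Table 1: Scalars per client, up to logarithms. The example has $\lambda_i/\mu=\max\{1,D^3i^{-4}\}$.

| Method | Objective | Bound | Example |
|---|---|---|---|
| Accelerated gradient descent | general | $D\sqrt\kappa$ | $D^{5/2}$ |
| CORE-GD | general | $\sum_i\lambda_i/\mu$ | $D^3$ |
| CORE-AGD | quadratic | $\sum_i\sqrt{\lambda_i/\mu}$ | $D^{3/2}$ |
| AGMAS, sending full gradients | quadratic | $DK_*$ | $D^{3/2}$ |
| **MSS** | general | $Q_*$ | $D$ |

### A.2 TRAINING IN LOW-DIMENSIONAL SUBSPACES

Several of our tools have precedents.

- Our search inside the subspace softens the center-of-gravity method (Levin, 1965; Newman, 1965). Bubeck & Lee (2016) combined cutting planes with line searches and acceleration.
- Dereziński et al. (2024) use multilevel sketches for linear systems.
- Our refresh test resembles online PCA with spectral guarantees (Karnin & Liberty, 2015).
- Lemma C.2.3 is a completion argument in the style of Arveson (1975) and Parrott (1978).

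The main contribution is the upper bound, which enlarges the subspace without restarting the cutting-plane search. The lower bound applies the Wishart argument of Dorn et al. (2026) to a prescribed spectrum, and its technique is theirs.

## B THE MSS METHOD

### B.1 PROBLEM STATEMENT

A server and $N$ clients minimize $F=\frac1N\sum_kF_k$ over $\mathbb R^D$. The minimizer is $w^*$ and the minimum is $F^*$. Write $\|y\|_A^2=y^\top Ay$.

**Assumption B.1.1** There are $\mu>0$ and a symmetric matrix $A$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$ such that, for all $x,y$,
$$\tfrac\mu2\|y-x\|^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\tfrac12\|y-x\|_A^2 .$$

**Assumption B.1.2** Clients draw independent, unbiased stochastic gradients with variance at most $\sigma^2$.

Ordinary $L$-smoothness is the case $A=LI$. The method does not know $A$. It is given $\mu$, a bound $L\ge\lambda_1$, a bound $\Delta_0\ge F(w_0)-F^*$, an integer $K\ge1$ and a number $Q$ such that

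$$\lambda_{K+1}\le\mu K^2,\qquad Q\ge K^2+\sum_{i>K}\sqrt{\lambda_i/\mu}.\tag{1}$$

Note that $Q\ge D$. Put $\kappa=L/\mu$. All parties share a random seed, and we count the real numbers sent in both directions.

MSS runs in epochs, each of which reduces a bound $\Delta$ on the error to $\Delta/2$. Within an epoch we translate and rescale so that **the starting point is $x_0=0$ and $\mu=\Delta=1$**. An epoch has $T=\tilde O(K)$ steps, where $T\ge K$ is a power of two. Set

$$J=\lfloor\log_2K\rfloor,\qquad\gamma=\frac1{100(J+1)},\qquad\rho=2^{-15}T\ge1,\qquad\omega=\frac{4T}\gamma .$$

Level $j\in\{0,\dots,J\}$ has a public sketch $S_j$ with $\tilde O(2^jQ/K)$ rows, and $S_J=I$. Section D specifies $T$, the sketches and a dimension $n\le T$.

### B.2 COMMUNICATION PRIMITIVES

**Line search.** The routine $\mathrm{LS}(p,u)$ uses minibatch gradients $\hat g$ averaged over the clients. Only the slopes $\langle\hat g,u-p\rangle$ are uploaded.

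1. If the slope at $p$ is nonnegative, return $(p,\hat g(p))$.
2. Otherwise, if the slope at $u$ is nonpositive, return $(u,\hat g(u))$.
3. Otherwise bisect, keeping a point $x^-$ of negative slope and a point $x^+$ of nonnegative slope, until $\|x^+-x^-\|\le1/(8\kappa\sqrt T)$. Return $x^-$ and the convex combination of $\hat g(x^-),\hat g(x^+)$ that has slope zero.

The output $(x,g)$ always satisfies

$$\langle g,p-x\rangle\ge0,\qquad\langle g,u-x\rangle\ge0.\tag{2}$$

The vector $g$ is not transmitted. Each client stores its own summand.

**Gram products.** Step $t$ produces such a vector $g_t$. Write
$$G=[g_1,\dots,g_T],\qquad X_j=S_jG,\qquad C_j=X_j^\top X_j.$$
Suppose $a\in\mathbb R^T$ is supported on past steps. The server obtains $X_ja$ in one round. After broadcasting it, the server obtains the past entries of $C_ja$ in a second round. This costs $\tilde O(T+2^jQ/K)$ scalars.

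**Features.** A *feature* created at the end of step $s$ is a vector $\phi\in\mathbb R^T$ together with a public direction $v_\phi\in\mathbb R^D$ such that
$$\phi(t)=\langle g_t,v_\phi\rangle\quad\text{for }t>s.$$
Its entries up to $s$ are fixed at creation. Features are created in pairs, consisting of an *auxiliary feature* $\psi$ and a *basis feature* $f$. A basis feature has $f(t)=0$ for $t\le s$. The directions of the basis features span the streaming subspace.

### B.3 TRAINING IN THE SUBSPACE

There are initially no features. Number the basis features in order of creation. A step is *alive* until a block containing it is rejected in Section B.4. For $t=1,\dots,T$:

1. Let $z_t$ be the mean of the density on $\{z\in\mathbb R^n:\|z\|\le3\}$ proportional to $\exp(-\sum_{s<t,\ s\text{ alive}}\mathcal L_s(z))$. Broadcast $z_t$. Put $u_t=\sum_iz_{t,i}v_{f_i}$, summing over the existing basis features with $i\le n$.
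2. Compute $(x_t,g_t)=\mathrm{LS}(p_t,u_t)$, where $p_t$ is the convex combination
$$p_t=\frac{x_0}t+\sum_{s=1}^{t-1}\frac{x_{t-s}}{s(s+1)}.$$
3. Collect the $t$-th entry of every existing feature. Let $\Phi_t=(f_1(t),\dots,f_n(t))$, with zeros for features not yet created, and define
$$\mathcal L_t(z)=\max\{0,\,1+8\langle\Phi_t,z-z_t\rangle\}.$$
4. For each $j\le J$ such that $2^j$ divides $t$, in increasing order, run the level-$j$ test on the block of the last $2^j$ steps.

Finally put $y_0=0$ and let $y_t$ be the point returned by $\mathrm{LS}(y_{t-1},x_t)$. The epoch outputs $y_T$.

### B.4 REFRESHING THE SUBSPACE

Every step counts as accepted at level $-1$. Consider the level-$j$ test at the end of step $s$. Let $P$ be the set of steps previously accepted at level $j$. Let $B$ be the set of steps in the current block that were accepted at level $j-1$. Put

$$U=\rho I+\sum_\phi\phi\phi^\top.\tag{3}$$

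The sum runs over the existing basis features of levels below $j$ and the existing auxiliary features of level $j$.

The server runs the power method to approximately maximize $a^\top C_ja/a^\top Ua$ over vectors supported on $P\cup B$. If the resulting ratio is at most $1-2\gamma$, or if $P\cup B$ is empty, then $B$ is accepted at level $j$.

Otherwise the block is **rejected**, and two level-$j$ features are created. For the vector $a$ just found, put
$$e=X_ja/\|X_ja\|,\qquad\chi=\omega X_j^\top e.$$
With all matrices and vectors restricted to $P$, iterate $b\leftarrow U^{-1}(\chi+C_jb)$ from $b=0$ until

$$\|(\chi-(U-C_j)b)_P\|\le1.\tag{4}$$

Extend $b$ by zero. Define $\psi$ to equal $(U-C_j)b$ on $P$, to equal $\chi$ after step $s$, and to vanish elsewhere. Define $f$ to equal $\psi-(U-C_j)b$ after step $s$ and to vanish elsewhere. These are features, with directions

$$v_\psi=\omega S_j^\top e,\qquad v_f=v_\psi+S_j^\top X_jb-\sum_\phi(\phi^\top b)v_\phi,\tag{5}$$

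where $\phi$ ranges as in (3). Broadcasting $e$, $X_jb$ and the coefficients $\phi^\top b$ makes both directions public.

## C CONVERGENCE OF MSS

### C.1 NOTATION

Let $\ell=\ln(\kappa T)$, so that $J+1$ and $1/\gamma$ are $O(\ell)$. Let $I_j$ be the set of steps accepted at level $j$ during the epoch. Define

$$H_j=\rho I+\sum_{f\text{ basis, of level}\le j}ff^\top,\qquad H_{-1}=\rho I,\qquad S_{-1}=0,$$

using all the features of the epoch. A matrix inequality "on $I$" refers to the principal submatrices indexed by $I$. Let $\Pi$ project onto the top $\min\{K,D\}$ eigenvectors of $A$. For a line-search output $(x,g)$, put $\xi=g-\nabla F(x)$.

Section D fixes a failure probability $\delta'$ and a count $n_{\rm ev}=O(T\ell^2)$. An epoch is *good* if:

- (i) the conclusion of Lemma C.2.1 holds;
- (ii) every power method attains at least $1-\gamma$ times the maximal ratio;
- (iii) the squared errors of the first $n_{\rm ev}$ gradient estimates sum to at most $1/32$.

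### C.2 KEY LEMMAS

**Lemma C.2.1** With probability at least $1-\delta'$, for all $j$ and $y$ we have $\|S_j\|^2\le2K^2$ and
$$\|S_jy\|^2\le(1-4\gamma)\|S_{j-1}y\|^2+\frac{2K^2}{4^j}\|y\|^2_{A^{-1}}+2\cdot\mathbf 1_{j=0}\|\Pi y\|^2 .$$

*Proof.* See Section C.6.

**Lemma C.2.2** In a good epoch, all feature directions have norm at most $e^{O(\ell^2)}$, and each line search uses $O(\ell^2)$ estimates. Moreover $\sum\|\xi\|^2\le1/8$ over all line searches, and $\|g_t\|^2\le4\kappa$. For every $\theta>0$, at most $1+23\sqrt{\ln T/\theta}$ eigenvalues of $G^\top A^{-1}G$ exceed $\theta T$.

*Proof.* See Section C.7.

**Lemma C.2.3** In a good epoch, $C_j\preceq H_j$ on $I_j$ for every $j$.

*Proof.* See Section C.8.

**Lemma C.2.4** In a good epoch, level $j$ rejects $O(2^{-j}K\ell^3)$ blocks.

*Proof.* See Section C.9.

**Lemma C.2.5** In a good epoch, $F(y_T)-F^*\le1/2$.

*Proof.* See Section C.10.

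### C.3 THEOREMS

**Theorem C.3.1** Suppose that Assumptions B.1.1 and B.1.2 and condition (1) hold. Let $0<\varepsilon<\Delta_0$, $0<\delta<1$ and $E=\lceil\log_2(\Delta_0/\varepsilon)\rceil$. With probability at least $1-\delta$, MSS returns $\hat w$ with $F(\hat w)-F^*\le\varepsilon$, using

$$\tilde O(KE)\ \text{rounds}\qquad\text{and}\qquad\tilde O(QE)\ \text{scalars per client}.$$

Each client computes $\tilde O\big(KE+K^2\sigma^2E/(N\mu\varepsilon\delta)\big)$ stochastic gradients. Here $\tilde O$ hides only powers of $\ln(2\kappa KE/\delta)$.

*Proof.* See Section C.11.

A *linear protocol* is a randomized procedure that learns about $F$ through adaptively chosen scalars $\langle v,\sum_ta_t\nabla F(x_t)\rangle$. With exact gradients, every aggregated scalar in MSS has this form.

**Theorem C.3.2** There are absolute constants $c,c_0>0$ such that the following holds for every $A\succeq\mu I$. Suppose that a linear protocol, which may know $A$, achieves $F(\hat w)-F^*\le c_0(F(0)-F^*)$ with probability at least $2/3$ for every $F$ satisfying Assumption B.1.1. Then in the worst case it uses at least $cQ_*/(1+\ln D)$ scalars and evaluates gradients at no fewer than $cK_*$ points.

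*Proof.* See Section C.12.

### C.4 COROLLARIES

**Corollary C.4.1** Condition (1) holds with $K=K_*$ and $Q=4Q_*$. Hence, for every $A$, linear protocols need and can achieve $\tilde\Theta(Q_*)$ scalars for relative accuracy $c_0$. MSS achieves this in $\tilde O(K_*)$ rounds.

**Corollary C.4.2** Each halving of the error has the following cost.

- (a) If $\lambda_{m+1}=O(\mu)$ for some $m\ge1$, it takes $\tilde O(m)$ rounds and $\tilde O(D+m^2)$ scalars. The dependence on $\kappa$ is polylogarithmic.
- (b) If $\lambda_i/\mu\le1+\kappa i^{-\alpha}$ for a fixed $\alpha>2$, it takes $\tilde O(\kappa^{1/(2+\alpha)})$ rounds and $\tilde O(D+\kappa^{2/(2+\alpha)})$ scalars.

*Proof.* See Section C.13.

### C.5 DISCUSSION ON THE SUBSPACE ASSUMPTION

Assumption 3.4.4 of FLSS places the expected update in a rank-$R$ subspace. If that subspace is fixed, convergence forces it to contain $w^*-w_0$. When such a subspace is available, MSS can run inside it. It then needs $\tilde O(\min\{R,\sqrt\kappa\}\log(\Delta_0/\varepsilon))$ rounds, in place of a number proportional to $1/\varepsilon$.

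In general, Lemma C.2.2 replaces the assumption. Our choice of $p_t$ forces the gradient trajectory to be approximately low rank in the $A^{-1}$ norm.

### C.6 PROOF OF LEMMA C.2.1

We use Koltchinskii & Lounici (2017, Corollary 2) in the following form. Suppose $\|\Sigma\|\le1$, $u\ge1$ and $m\ge\operatorname{tr}\Sigma+u$. With probability at least $1-e^{-u}$, the sample covariance of $m$ independent $N(0,\Sigma)$ vectors is within $O(\sqrt{(\operatorname{tr}\Sigma+u)/m})$ of $\Sigma$ in operator norm.

Take $\nu_j=K^2/4^j$ and $\Sigma=(I+\nu_jA^{-1})^{-1}$. By (1),
$$\operatorname{tr}\Sigma=\sum_i\frac{\lambda_i}{\lambda_i+\nu_j}\le K+\sum_{i>K}\frac{\sqrt{\lambda_i}}{2\sqrt{\nu_j}}\le\frac{2^{j+1}Q}K.$$
So with probability at least $1-\delta'$, the matrices $\Gamma_j$ of Section D satisfy, for all $j$ and $y$,

$$\big|\|\Gamma_jy\|^2-\|y\|^2\big|\le\gamma\big(\|y\|^2+\nu_j\|y\|^2_{A^{-1}}\big).\tag{6}$$

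For $j\ge1$, applying (6) at levels $j$ and $j-1$ gives
$$\|\Gamma_jy\|^2\le\frac{1+\gamma}{1-\gamma}\|\Gamma_{j-1}y\|^2+6\gamma\nu_j\|y\|_{A^{-1}}^2.$$
Now $S_j=(1+8\gamma)^{(J-j)/2}\Gamma_j$. The claim follows from $(1+8\gamma)^J\le1.1$ and $1+\gamma\le(1-4\gamma)(1-\gamma)(1+8\gamma)$.

For $j=0$, combine (6) with $\|y\|^2\le\|\Pi y\|^2+K^2\|y\|^2_{A^{-1}}$. The bound on $\|S_j\|$ follows from (6) and $A\succeq I$. ∎

### C.7 PROOF OF LEMMA C.2.2

**Norms.** By (ii), acceptance implies that the maximal ratio is at most $(1-2\gamma)/(1-\gamma)\le1-\gamma$. Adding features only increases $U$. Therefore, at every level and at all times,

$$C_j\preceq(1-\gamma)U\quad\text{on the steps accepted so far at level }j.\tag{7}$$

At a rejection, restrict to $P$. There $\chi\chi^\top\preceq\omega^2C_j\preceq\omega^2U$, so $\|\chi\|_{U^{-1}}\le\omega$. After $i$ iterations,

$$b=\sum_{k<i}(U^{-1}C_j)^kU^{-1}\chi,\qquad\|\chi-(U-C_j)b\|_{U^{-1}}\le(1-\gamma)^i\omega.\tag{8}$$

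Thus the iteration terminates and $\|b\|_U\le\omega/\gamma$. In particular, $\|X_jb\|$ and every $|\phi^\top b|$ are at most $\omega/\gamma$.

The sum in (5) has at most $2T$ terms. Each involves either an auxiliary direction, of norm at most $\sqrt2K\omega$, or a basis direction of lower level. By induction on the level, all directions have norm at most $T^{O(J+1)}=e^{O(\ell^2)}$.

The same type of bound holds for $u_t$, and hence for the convex combinations $p_t,x_t,y_t$. So each line search uses $O(\ell^2)$ estimates, and at most $n_{\rm ev}$ are used in total.

In a line search, $\|\xi\|$ is at most the largest estimation error plus $1/(8\sqrt T)$. There are $2T$ searches, so (iii) gives $\sum\|\xi\|^2\le\frac1{16}+\frac1{16}$.

**Spectrum.** By cocoercivity, the Bregman divergence in Assumption B.1.1 is also at least $\frac12\|\nabla F(y)-\nabla F(x)\|^2_{A^{-1}}$. Average its two lower bounds and apply Young's inequality to $\langle\xi,y-x\rangle$. For every line-search output $(x,g)$ and every $y$,

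$$F(y)\ge F(x)+\langle g,y-x\rangle+\tfrac14\|\nabla F(y)-\nabla F(x)\|_{A^{-1}}^2-\|\xi\|^2.\tag{9}$$

Put $h_t=F(x_t)-F^*$ and $\nabla_t=\nabla F(x_t)$. Average (9) over the points defining $p_t$ and use (2):

$$h_t+\frac14\sum_{s=1}^{t-1}\frac{\|\nabla_t-\nabla_{t-s}\|^2_{A^{-1}}}{s(s+1)}\le\frac{h_0}t+\sum_{s=1}^{t-1}\frac{h_{t-s}}{s(s+1)}+\|\xi_t\|^2.\tag{10}$$

By induction, $h_t\le1+\sum_{s\le t}\|\xi_s\|^2\le9/8$. Hence $\|g_t\|\le\sqrt{2\kappa h_t}+\|\xi_t\|\le2\sqrt\kappa$.

Sum (10) over $t$. Each $h_t\ge0$ with $t\ge1$ has total weight at most one on the right, so

$$\sum_t\sum_{s=1}^{t-1}\frac{\|\nabla_t-\nabla_{t-s}\|^2_{A^{-1}}}{s(s+1)}\le4\left(\ln T+\tfrac98\right)\le5\ln T.\tag{11}$$

Split the steps into $\lceil T/m\rceil$ intervals of length at most $m$. On an interval of length $m'$, the total squared deviation of the $\nabla_t$ from their mean equals $1/m'$ times the sum of their squared pairwise distances. Every lag in the interval has $s(s+1)\le m'^2$. By (11), the squared deviations in the $A^{-1}$ norm total at most $5m\ln T$.

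Including the errors $\xi_t$, the matrix $A^{-1/2}G$ is within squared Frobenius distance $11m\ln T$ of a matrix of rank at most $\lceil T/m\rceil$. So the number of its squared singular values above $\theta T$ is at most
$$\lceil T/m\rceil+\frac{11m\ln T}{\theta T}.$$
If $\sqrt{\ln T/\theta}\le T$, the choice $m=\lceil T\sqrt{\theta/\ln T}\rceil$ gives the claim. Otherwise the claim is trivial. ∎

### C.8 PROOF OF LEMMA C.2.3

Restrict all vectors and matrices to $I_j$. Let $(\psi_i,f_i,b_i)$, for $i=1,\dots,r$, come from the successive rejections at level $j$. Define

$$M_i=H_{j-1}-C_j+\sum_{k\le i}\psi_k\psi_k^\top+\sum_{k>i}f_kf_k^\top .$$

By (7), $M_r\succeq0$. Since $M_0=H_j-C_j$, it suffices to show that $M_i\succeq0$ implies $M_{i-1}\succeq0$.

Drop the index $i$ from $\psi_i,f_i,b_i$, and put $M'=M_i-\psi\psi^\top=M_{i-1}-ff^\top$. Let $P$ and $U$ be those of the $i$-th rejection. Basis features created later, at any level, vanish on $P$, which supports $b$. Also, $I_j$ consists of $P$ and steps after the rejected block. Therefore
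$$M'b=(U-C_j)b=\psi-f.$$
Since $f^\top b=0$, (7) shows that $\vartheta:=\psi^\top b=b^\top M'b$ is nonnegative.

Given any $a$, set $\beta=\psi^\top a/(1+\vartheta)$. Then $\psi^\top(a-\beta b)=\beta$, and

$$\begin{aligned}0&\le(a-\beta b)^\top M_i(a-\beta b)\\&=a^\top M'a-2\beta(\psi^\top a-f^\top a)+\beta^2\vartheta+\beta^2\\&=a^\top M'a+2\beta f^\top a-(1+\vartheta)\beta^2\\&\le a^\top M'a+(f^\top a)^2=a^\top M_{i-1}a.\qquad∎\end{aligned}$$

### C.9 PROOF OF LEMMA C.2.4

Work on $I_{j-1}$ and write $H=H_{j-1}$. Lemmas C.2.1 and C.2.3 give
$$C_j\preceq(1-4\gamma)H+\frac{2K^2}{4^j}G^\top A^{-1}G+2\cdot\mathbf 1_{j=0}G^\top\Pi G.$$
Apply Lemma C.2.2 with $\theta=2^{-16}\gamma4^j/K^2$. The middle term is then at most $\gamma\rho I\preceq\gamma H$ plus a positive semidefinite matrix of rank $O(2^{-j}K\ell)$. The last term occurs only for $j=0$ and has rank at most $K$.

Hence at most $r_j=O(2^{-j}K\ell)$ eigenvalues of $H^{-1/2}C_jH^{-1/2}$ exceed $1-3\gamma$. All its eigenvalues are at most $\|X_j\|^2\le\Lambda:=8\kappa K^2T$.

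Let $a_i,e_i,\chi_i,\psi_i,U_i$, for $i=1,\dots,r$, come from the rejections at level $j$. Each $a_i$ is supported on $I_{j-1}$. Scale it so that $a_i^\top Ha_i=1$. Later basis features vanish on its support, so

$$\|X_ja_i\|^2>(1-2\gamma)a_i^\top U_ia_i\ge1-2\gamma.\tag{12}$$

Let $k<i$. The support of $a_i$ consists of steps accepted at level $j$ before the $k$-th rejection and of steps after that rejection. By (4), $\rho\ge1$ and (12),
$$\omega|\langle e_k,X_ja_i\rangle|=|\chi_k^\top a_i|\le|\psi_k^\top a_i|+\|a_i\|\le\sqrt{2a_i^\top U_ia_i}\le2\|X_ja_i\|.$$
Thus $|\langle e_k,e_i\rangle|\le\gamma/(2T)$. Since $r\le T$, the Gram matrix of the $e_i$ is at least $(1-\gamma/2)I$. With (12), the Gram determinant of the vectors $X_ja_i$ is at least $(1-5\gamma/2)^r$.

On the other hand, the vectors $H^{1/2}a_i$ have unit length. So this determinant is at most the product of the $r$ largest eigenvalues of $H^{-1/2}C_jH^{-1/2}$. If $r\ge r_j$, we obtain
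$$(1-5\gamma/2)^r\le\Lambda^{r_j}(1-3\gamma)^{r-r_j}.$$
Taking logarithms gives $r\le2r_j\gamma^{-1}\ln(2\Lambda)=O(2^{-j}K\ell^3)$. ∎

### C.10 PROOF OF LEMMA C.2.5

By Lemma C.2.4, there are $O(K\ell^3)$ basis features, and rejected blocks cover $O(K\ell^4)$ steps. With the choices in Section D, there are at most $n$ basis features and $|I_J|\ge T/2$. In particular $\langle g_t,u_t\rangle=\langle\Phi_t,z_t\rangle$.

Restrict to $I_J$, and let $\Phi$ have rows $\Phi_t$. Since $S_J=I$, Lemma C.2.3 says that $G^\top G\preceq\Phi\Phi^\top+\rho I$. Hence $G^\top=[\Phi,\sqrt\rho I]\,V$ for some matrix $V$ with $\|V\|\le1$. Since $\|w^*\|^2\le2$, there are $z^*$ and $\eta$ with

$$\langle g_t,w^*\rangle=\langle\Phi_t,z^*\rangle+\eta_t\quad(t\in I_J),\qquad\|z^*\|^2\le2,\qquad\|\eta\|^2\le2\rho.\tag{13}$$

Let $\mathcal Z$ be the average of $\exp(-\sum_{t\in I_J}\mathcal L_t)$ over the ball of radius 3. We bound it from both sides.

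**Upper bound.** Let $t\in I_J$. The earlier steps alive when $z_t$ is computed are exactly those in $I_J$. Indeed, any block rejected later that contains such a step would also contain $t$.

For a log-concave density, every closed halfspace containing the mean has mass at least $1/\mathrm e$ (Lovász & Vempala, 2007, Lemma 5.12). We have $\mathcal L_t\ge1$ on such a halfspace and $\mathcal L_t\ge0$ everywhere. So each $t\in I_J$ multiplies the integral by at most $1-(1-\mathrm e^{-1})/\mathrm e\le \mathrm e^{-1/4}$. Thus $\mathcal Z\le \mathrm e^{-T/8}$.

**Lower bound.** Suppose that $h_t>3/8$ for all $t\in I_J$. By (2) and (9),
$$\langle g_t,u_t-w^*\rangle\ge\langle g_t,x_t-w^*\rangle\ge h_t-\|\xi_t\|^2\ge\tfrac14.$$
By Lemma C.2.2, there is a radius $r_0\le1$ with $\ln(1/r_0)=O(\ell^2)$ and $8r_0\|\Phi_t\|\le1$ for all $t$. For $\|z-z^*\|\le r_0$, (13) gives $\mathcal L_t(z)\le8|\eta_t|$. Therefore
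$$\sum_{t\in I_J}\mathcal L_t(z)\le8\sqrt{2\rho T}=T/16,\qquad\text{so}\qquad\mathcal Z\ge \mathrm e^{-T/16}(r_0/3)^n.$$

The two bounds give $T\le16n\ln(3/r_0)=O(n\ell^2)$, contradicting the choice of $T$. Hence some $h_t\le3/8$.

Finally, (2) and (9) give $F(y_t)\le\min\{F(y_{t-1}),F(x_t)\}+\|\xi\|^2$ for each closing search. Thus $F(y_T)-F^*\le\frac38+\frac18$. ∎

### C.11 PROOF OF THEOREM C.3.1

Given the past, each of (i)–(iii) fails with probability at most $\delta'=\delta/(3E)$.

- For (i), this is Lemma C.2.1.
- For (ii), consider a positive semidefinite matrix of order at most $T$. From a fresh random start, $O(\gamma^{-1}\ln(T/p))$ power iterations attain relative error $\gamma$ with probability at least $1-p$ (Kuczyński & Woźniakowski, 1992). Apply this to $U^{-1/2}C_jU^{-1/2}$, formed on $P\cup B$, with $p=\delta'/(2T)$.
- For (iii), each estimate has conditional mean squared error at most $\sigma^2/(N\tau\mu\Delta)$ in normalized units, where $\tau$ is the minibatch size. Apply Markov's inequality.

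Lemma C.2.5 and a union bound over the epochs give the stated accuracy.

It remains to count the costs of a good epoch. By Lemma C.2.2 and (4), every feature has norm at most $\mathrm e^{O(\ell^2)}$, and so does $U$. By (8), condition (4) is reached in $O(\ell^2/\gamma)$ iterations. Each test therefore uses $\tilde O(1)$ Gram products.

There are $T/2^j$ tests at level $j$. Apart from tests, each step uses $\tilde O(1)$ rounds and $\tilde O(T)$ scalars. An epoch thus takes $\tilde O(T)=\tilde O(K)$ rounds, and its communication is
$$\tilde O\Big(T^2+\sum_{j=0}^J\frac T{2^j}\Big(T+\frac{2^jQ}K\Big)\Big)=\tilde O(K^2+Q)=\tilde O(Q).$$

Each client computes at most $n_{\rm ev}\tau$ stochastic gradients per epoch. The values $1/\Delta$ sum to at most $2/\varepsilon$ over the epochs, which gives the last claim. ∎

### C.12 PROOF OF THEOREM C.3.2

Fix $d\le D$ and put $k=\min\{d,\sqrt{\lambda_d/\mu}\}$. We show that the number $q$ of scalars is $\Omega(dk)$. This suffices for the first claim, because $Q_*\le(1+\ln D)\max_d(dk)$. Let $k_0$ be a large absolute constant.

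**Case $k\le k_0$.** Take $F(w)=\frac\mu2\|w-w^*\|^2$ with $w^*\sim N(0,I)$. If $q\le D/2$, then given the transcript, $w^*$ remains standard Gaussian in at least $D/2$ directions. The success probability is at most
$$\Pr(\|w^*\|^2>10D)+\Pr(\chi^2_{\lceil D/2\rceil}\le10c_0D),$$
which is less than $2/3$ for small $c_0$.

**Case $k>k_0$.** Put $\zeta=\lceil\beta d/k\rceil$ for a large constant $\beta\le k_0/2$, and put $m=d+1+2\zeta\le4d$. Let $W$ be a $d\times d$ Wishart matrix with $m$ degrees of freedom. Its density is proportional to $(\det W)^\zeta \mathrm e^{-\operatorname{tr}W/2}$, and $\mathbb EW=mI$, $\mathbb EW^{-1}=I/(2\zeta)$.

Rudelson & Vershynin (2009, Theorem 1.1) show, for absolute constants $C',c'$, that
$$\Pr\big(\lambda_{\min}(W)^{1/2}\le s(\sqrt m-\sqrt{d-1})\big)\le(C's)^{m-d+1}+\mathrm e^{-c'm}.$$
Together with the usual Gaussian norm bound, this gives $\beta_1\zeta^2d^{-1}I\preceq W\preceq25dI$ with probability at least $0.9$, for an absolute $\beta_1>0$.

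In an eigenbasis of $A$, write $w=(x,x')$ with $x\in\mathbb R^d$, and set
$$F(w)=\frac{\mu d}{2\beta_1\zeta^2}x^\top Wx-x_1+\frac\mu2\|x'\|^2 .$$
On the event above, Assumption B.1.1 holds provided $\beta^2\ge25/\beta_1$.

*A solution reveals a direction of low curvature.* The minimizer $x^*$ is proportional to the first column of $W^{-1}$. By block inversion, its Rayleigh quotient is a $\chi^2_{m-d+1}$ variable times an independent $\mathrm{Beta}(\frac{m-d+2}2,\frac{d-1}2)$ variable. The mean is $(2\zeta+2)(2\zeta+3)/(m+1)$. So the quotient is at most $\beta_2\zeta^2/d$ with probability at least $0.9$, for an absolute $\beta_2\ge\beta_1$.

With probability at least $1/2$, both events hold and the protocol succeeds. Then $\|\hat x-x^*\|_W^2\le c_0\|x^*\|_W^2$. For $c_0\le\beta_1/(4\beta_2)$, this gives $\|\hat x\|\ge\|x^*\|/2$ and $\|\hat x\|_W\le2\|x^*\|_W$. Let $v=\hat x/\|\hat x\|$, or any fixed unit vector if $\hat x=0$. Since $v^\top W^{-1}v\ge1/(v^\top Wv)$,

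$$2\zeta\,\mathbb E[v^\top W^{-1}v]\ge\frac d{16\beta_2\zeta}=\Omega(k).\tag{14}$$

*Few scalars cannot reveal such a direction.* By polarization, each scalar is determined by two measurements of the form $u^\top Wu$. Reveal these measurements. Let $\mathbb E'$ denote expectation given them and the seed. The conditional law is the Wishart density restricted to an affine slice of dimension $p\ge d(d+1)/2-2q$. On every such slice, Dorn et al. (2026, Theorem A.1) prove
$$\mathbb E'W^{-1}\preceq\Big(1+\frac{d+1}{2\zeta}\Big)(\mathbb E'W)^{-1}.$$
Thus $Y=\mathbb E'W/m$ and $Z=2\zeta\,\mathbb E'W^{-1}$ satisfy $Y\preceq Z^{-1}$.

The density vanishes on the boundary of the slice and decays exponentially. Integration by parts against the vector field $W-\mathbb E'W$ gives
$$p+\zeta\big(d-\operatorname{tr}(\mathbb E'W\,\mathbb E'W^{-1})\big)=0,\qquad\text{so}\qquad\operatorname{tr}(YZ)\ge d-4q/m.$$

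Use an eigenbasis of $Z$ with $Z_{11}=\|Z\|$. The numbers $\epsilon_i=1-Y_{ii}Z_{ii}$ lie in $[0,1]$ and sum to at most $4q/m$. Moreover $Y_{ii}+Z_{ii}\ge2\sqrt{1-\epsilon_i}\ge2-2\epsilon_i$. Applying this for $i\ge2$,
$$0=\mathbb E\operatorname{tr}(Y+Z-2I)\ge\mathbb E\|Z\|-2-8q/m.$$
The left side of (14) equals $\mathbb E[v^\top Zv]\le\mathbb E\|Z\|$. For large $k_0$ we conclude that $q=\Omega(dk)$.

Finally, $d$ scalars determine a whole gradient of this instance, so $\Omega(k)$ evaluation points are needed. This is trivial when $k\le k_0$. Taking $d=K_*$ gives $k\ge K_*/2$ and proves the second claim. ∎

### C.13 PROOFS OF COROLLARIES

**Corollary C.4.1.** For $i\le K_*$, minimality of $K_*$ gives $\sqrt{\lambda_i/\mu}\ge\max\{1,K_*-1\}\ge i/2$. These indices contribute at least $K_*^2/4$ to $Q_*$. For $i>K_*$, the $i$-th term of $Q_*$ equals $\sqrt{\lambda_i/\mu}$. Hence (1) holds with $Q=4Q_*$.

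With exact gradients, $D\le Q_*$ scalars give $\Delta_0=\|\nabla F(0)\|^2/(2\mu)$. This bounds the initial error and exceeds it by a factor of at most $\kappa$. Now apply both theorems. ∎

**Corollary C.4.2.** For (a), take $K=m+O(1)$. The sum in (1) is then $O(D)$. For (b), take $K=\lceil2\kappa^{1/(2+\alpha)}\rceil$. Then $1+\kappa K^{-\alpha}\le K^2$, and the sum in (1) is at most $D+O(\sqrt\kappa K^{1-\alpha/2})=D+O(K^2)$. ∎

## D HYPERPARAMETERS USED IN MSS

The constants $c_1,\dots,c_5$ are sufficiently large and absolute, with $c_2$ chosen after $c_1$. The implied constants in Lemmas C.2.2 and C.2.4 do not depend on $c_1$ or $c_2$. Put $\delta'=\delta/(3E)$.

- **Epoch length.** $T$ is the least power of two with $T\ge2^{15}$ and $T\ge c_2K\ln^5(\kappa T)$. The dimension is $n=\lceil c_1K\ell^3\rceil$.
- **Sketches.** For $j<J$, the matrix $\Gamma_j$ has $R_j=\lceil c_3\gamma^{-2}(2^jQ/K+\ln(T/\delta'))\rceil$ rows and independent $N(0,1/R_j)$ entries. Set $\Gamma_J=I$ and $S_j=(1+8\gamma)^{(J-j)/2}\Gamma_j$.
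- **Power method.** Each test uses $\lceil c_4\gamma^{-1}\ln(T/\delta')\rceil$ iterations.
- **Minibatches.** Set $n_{\rm ev}=\lceil c_5T\ell^2\rceil$. In the original units, each client uses $\tau=\max\{1,\lceil32n_{\rm ev}\sigma^2/(N\mu\Delta\delta')\rceil\}$ samples per estimate.

A run that exceeds the budgets of Theorem C.3.1 is stopped.

## E FURTHER DISCUSSION

The $K$ stiffest directions cost $\tilde O(K^2)$ scalars, although writing them down would take $KD$. MSS never identifies them. It only needs features that reproduce the numbers $\langle g_t,w^*\rangle$ along the trajectory, as in (13).

Theorem C.3.1 concerns a new algorithm and holds with high probability, whereas the FLSS bound holds in expectation. MSS also needs every client to answer each query. If $M$ random clients are available per round, waiting for all of them multiplies the expected number of rounds by $O((N/M)\ln(2N))$ and leaves each client's traffic unchanged.

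We have optimized communication only. The sample bound has a factor $K_*^2=O(\kappa)$, comparable to or smaller than the factor $\kappa$ in the FLSS bound but not statistically optimal. Clients store $\tilde O(K)$ vectors, and the server computes means of log-concave densities. We count real numbers rather than bits. Theorem C.3.2 does not cover nonlinear messages or client-specific queries.
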